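# Approximate Pure Equilibria for Minimum Cost Seed Selection with Any Number of Competitors

Claude

*Autonomous unpublished manuscript*

***Abstract*—In minimum cost seed selection, a competitor buys the cheapest set of users whose expected influence reaches a threshold. Existing guarantees treat the rivals' seeds as frozen, and they lapse once the rivals solve the same problem. This paper studies the game in which all $k$ competitors do so, under the competitive independent cascade model on any directed network with $n$ nodes. Suppose that the competitors face the same node prices, and that these prices are within a polynomial factor of each other. For arbitrary thresholds and every $\epsilon\in(0,1)$, there are seed sets with which every competitor reaches a $1-\epsilon$ fraction of its threshold and pays $O(\epsilon^{-2}\log(2k)\log^3 n)$ times the cost of its best response. A randomized algorithm finds them in time polynomial in the input length and $1/\epsilon$. Three unconditional lower bounds show that a guarantee of this form is needed. Even for $\epsilon=1/2$, the cost ratio can be forced to be $\Omega(\log n/(\log\log n)^2)$. With competitor-specific prices it can be forced to be $\Omega(k/\log k)$, which the algorithm matches up to polylogarithmic factors for fixed $\epsilon$ and polynomially bounded prices. With exact thresholds it can be forced to be $n^{\Omega(1)}$, already for two competitors.**

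***Index Terms*—Competitive influence maximization, minimum cost seed selection, approximate pure Nash equilibrium, social networks.**

## I. Introduction

Minimum cost seed selection asks for the cheapest set of users in a social network whose expected influence reaches a given threshold. Zhu, Li and Zhang [1] studied the problem in the presence of rival campaigns, under the competitive independent cascade model. Hong, Qian and Tang [2] made it practical on large networks with many competitors. Their CRIEG algorithm combines reverse sampling with greedy selection and has a bicriteria guarantee: it gives up a little influence and a logarithmic factor in cost.

These guarantees concern one competitor, with the seeds of all others frozen. But the others face the same problem and can run the same algorithm. A seed placed one step downstream of an existing seed can take nearly all of its influence. The owner then falls below its threshold and buys again, which may push a third competitor below its own. This leaves a basic question. *Can a near-optimal cost guarantee hold for all competitors at the same time?*

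We call a choice of seed sets an $(\epsilon,\beta)$-equilibrium if every competitor reaches a $1-\epsilon$ fraction of its threshold and pays at most $\beta$ times the cheapest price of reaching the full threshold against the others. In the following summary, prices are assumed to be polynomially bounded, as defined in Section III.

1) **Existence and computation.** With common prices, every instance has an $(\epsilon,\beta)$-equilibrium with $\beta=O(\epsilon^{-2}\log(2k)\log^3 n)$, and one can be computed in randomized polynomial time. The network and the thresholds are arbitrary (Theorem 1).
2) **Private prices.** If every competitor has its own prices, the same algorithm gives $\beta=O(\epsilon^{-1}k\log(2k)\log^2 n)$. Instances of size polynomial in $k$ require $\beta=\Omega(k/\log k)$ at $\epsilon=1/2$ (Theorem 2).
3) **No constant ratio.** With common prices and $\epsilon=1/2$, some instances require $\beta=\Omega(\log n/(\log\log n)^2)$ (Theorem 3). Hence, for fixed $\epsilon\le1/2$ and polynomially many competitors, the best possible ratio is $\log^{\Theta(1)}n$.
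4) **Threshold slack is necessary.** Two competitors with common prices can require $\beta=\Omega(\epsilon^{-1/4})$, and $\beta=n^{\Omega(1)}$ when $\epsilon=0$ (Theorem 4).

The algorithm lets all competitors buy *random* nodes simultaneously, so that no purchase is aimed at another purchase of the same round. A competitor that still misses its threshold learns, with high probability, that half of its remaining candidates, measured by price, have permanently become poor value. Two copying steps then pass this information to all similar competitors. This is what removes the polynomial dependence on $k$.

Section II discusses earlier work and Section III defines the game. Section IV presents the algorithm and Section V analyzes it. Section VI states the lower bounds, whose proofs are in the Appendix. Section VII concludes.

## II. Related Work

Without competition, bicriteria algorithms for minimum cost seed selection were given by Goyal et al. [3] and Han et al. [4]. Reverse influence sampling [5] was adapted to frozen rivals by Lin and Lui [6] and by Hong et al. [2]. Noncompetitive influence maximization can now be approximated in nearly linear time for every seed budget [7], [8]. All of these works optimize for one decision maker.

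Strategic models of diffusion have mostly given each player a fixed number of seeds. Bharathi, Kempe and Salek [9] bound the inefficiency of equilibria in such a game. Pure equilibria need not exist in the competitive diffusion game [10] or in the Voronoi game on graphs [11], and deciding existence is NP-hard in both [11], [12]. Positive results concern special graphs [11], [12], very many players [13], or particular regimes of random networks [14]. Cardinal and Hoefer [15] study approximate pure equilibria of covering games in which players minimize cost. There a purchase by one player helps the others, whereas here it hurts them. We know of no earlier equilibrium guarantee for competitive minimum cost seed selection.

The closest structural result is the theorem of Jiang, Munagala and Wang [16] on approximately stable committees. It produces one set from which no outside set can attract many voters. It does not give each of several owners a prescribed share.

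Two of our tools are borrowed. Sampling candidates and then discarding those that have lost their value is the idea of the Sample&Prune method of Kumar et al. [17]. Counting how often a random sequence sets a new distance record goes back to Rényi [18], and Cohen [19] uses it for reachability sketches.

## III. Problem Definition and Notations

Let $G(V,E)$ be a directed graph with $n\ge2$ nodes and a propagation probability on each edge. A live graph $g$ keeps each edge independently with its probability. Write $d_g(A,u)$ for the distance in $g$ from a set $A$ to a node $u$. It is infinite if there is no path.

In the model of [1], [2], a node divides itself equally among the competitors that reach it first, and a seed counts fully for each of its owners. Against a list $\mathcal R$ of rival seed sets, the share of $A$ in $u$ is therefore

$$
\phi_{g,u}(A;\mathcal R)=\begin{cases}1,& u\in A,\\[2pt] \dfrac1{1+|\{R\in\mathcal R: d_g(R,u)=d_g(A,u)\}|},& 0<d_g(A,u)<\infty\text{ and no rival is closer},\\[6pt] 0,&\text{otherwise.}\end{cases}
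$$

Equal sets in $\mathcal R$ are counted separately. The influence of $A$ is $\sigma(A;\mathcal R)=\sum_{u}\mathbb E_g\,\phi_{g,u}(A;\mathcal R)$. Three properties are immediate.

- **(P1)** For nonempty $A$, $\phi_{g,u}(A;\mathcal R)=\max_{v\in A}\phi_{g,u}(\{v\};\mathcal R)$. The maximum is attained at a node of $A$ closest to $u$.
- **(P2)** A share does not increase when a rival adds seeds or a new rival appears.
- **(P3)** $\sigma(A;\mathcal R)\ge|A|$.

There are $k$ competitors. Competitor $j$ has prices $c_j:V\to\mathbb R_{>0}$, extended additively to sets, and a threshold $\mu_j\in[1,n]$. Prices are *common* if all $c_j$ coincide. Let
$$\rho=\max_j\frac{c_j(V)}{\min_v c_j(v)}.$$
Prices are *polynomially bounded* if $\rho\le n^{O(1)}$.

A profile $S=(S_1,\dots,S_k)$ gives each competitor a seed set, and $S_{-j}$ lists the sets of the competitors other than $j$. The best response of $j$ costs
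$$\mathrm{OPT}_j(S)=\min\{c_j(A):\sigma(A;S_{-j})\ge\mu_j\}.$$
This is the problem solved in [1], [2]. By (P3) it is always feasible, and by (P2) its value never decreases when seeds are added to the profile.

**Definition 1** *A profile $S$ is an $(\epsilon,\beta)$-equilibrium if, for every $j$,*
$$\sigma(S_j;S_{-j})\ge(1-\epsilon)\mu_j\qquad\text{and}\qquad c_j(S_j)\le\beta\cdot\mathrm{OPT}_j(S).$$

A $(0,1)$-equilibrium is an exact pure equilibrium. Rivals with frozen seeds can be appended to every list $S_{-j}$ without changing Sections IV and V. The lower bounds do not use frozen rivals.

## IV. The Proposed Approach

### A. Lead Influence

The marginal gain of a node can *increase* when rivals add seeds, because the node may win back users that have just been lost. A small marginal gain is therefore not a lasting certificate. We use an upper bound on it that is monotone.

**Definition 2** *The lead influence of a node $v$ over a set $A$ is*
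$$\gamma(v\mid A;\mathcal R)=\sum_u\mathbb E_g\Big(\phi_{g,u}(\{v\};\mathcal R)\cdot\big[d_g(v,u)<d_g(A,u)\big]\Big),$$
*where $[\cdot]$ is the indicator of an event.*

Lead influence does not increase when $A$ or any rival set grows, and it is zero for $v\in A$.

**Lemma 1** *(a) For all sets $A$ and $B$,*
$$\sigma(B;\mathcal R)\le\sigma(A;\mathcal R)+\sum_{v\in B}\gamma(v\mid A;\mathcal R).$$
*(b) For every profile $S$, all competitors $i,j$ and every $A\subseteq S_i$,*
$$\gamma(v\mid S_i;S_{-i})\le\gamma(v\mid A;S_{-j}).$$

**Proof** (a) Assume $B\ne\emptyset$. Fix $g$ and $u$, and let $v\in B$ be closest to $u$. If $d_g(v,u)\ge d_g(A,u)$, the share of $B$ is at most that of $A$. Otherwise, by (P1), the share of $B$ is the contribution of $(g,u)$ to $\gamma(v\mid A;\mathcal R)$.

(b) The case $i=j$ is monotonicity. Let $i\ne j$, and consider $g,u$ with $d_g(v,u)<d_g(S_i,u)$. Then also $d_g(v,u)<d_g(A,u)$. Since $S_i$ is strictly farther from $u$ than $v$ is, removing it from $S_{-j}$ does not change the share of $v$. Adding $S_j$ to the resulting list gives $S_{-i}$ and cannot increase that share. □

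Part (b) transfers an upper bound on the value of a node from one competitor to another. The next lemma does the same for best responses. To *rotate* a group $K$ of competitors, fix a cyclic order on $K$ and let all members simultaneously add the seed set of their predecessor.

**Lemma 2** *Let $S^+$ be obtained from $S$ by rotating $K$. For all $i,j\in K$ and every set $A$,*
$$\sigma(A;S^+_{-i})\le\sigma(A;S_{-j}).$$

**Proof** Assume $|K|\ge2$, since otherwise nothing changes. It suffices to consider $g$ and $u\notin A$ with $\phi_{g,u}(A;S^+_{-i})>0$. Let $x=d_g(A,u)$.

After the rotation, each old set of a member of $K$ is held by two members, and at least one of them is not $i$. Hence no competitor is at distance less than $x$ in $S$.

Let $B$ be the set of members at distance exactly $x$ in $S$. The corresponding set $B^+$ for $S^+$ consists of $B$ and its successors. If $B$ is empty or equals $K$, then $|B^+\setminus\{i\}|=|B\setminus\{j\}|$. Otherwise $|B^+|\ge|B|+1$, so $|B^+\setminus\{i\}|\ge|B\setminus\{j\}|$. Competitors outside $K$ are unchanged. Thus $A$ ties with at least as many rivals in $S^+_{-i}$ as in $S_{-j}$. □

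### B. The Pool Halving Algorithm

Fix $\epsilon\in(0,1)$ and set
$$\eta=\frac\epsilon4,\qquad \xi=\frac{\eta}{3n},\qquad M=\Big\lceil\frac4\eta\log_2(16k)\Big\rceil .$$
Round each threshold down to a power of $1+\eta$. Competitors with the same price function and the same rounded threshold form a *class*. If there are $p$ distinct price functions, the number $D$ of classes satisfies
$$D\le\min\{k,\ p(1+\log_{1+\eta}n)\}.\tag{1}$$

Each class has a price function $c$, a rounded threshold $\nu\ge1$, a current budget $b$, and a nonempty *pool* $P$ of nodes of price at most $b$. These symbols always refer to the class of the competitor under discussion.

The procedure $\mathrm{Draw}(P,b)$ returns $P$ if $c(P)\le Mb$. Otherwise it makes $2r$ independent uniform draws from $P$, where $r=\lceil Mb|P|/c(P)\rceil\le|P|$, and returns the set of nodes drawn.

The symbols $\hat\sigma$ and $\hat\gamma$ denote estimates, which are *accurate* if their additive error is at most $\xi$.

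---

**Algorithm 1: Pool Halving**

1. Set $S_j\leftarrow\emptyset$ for all $j$. In each class set $b\leftarrow\min_v c(v)$ and $P\leftarrow\{v:c(v)\le b\}$. Repeat lines 2–8.
2. Independently for all $j$, set $T_j\leftarrow\mathrm{Draw}(P,b)$ and $U_j\leftarrow S_j\cup T_j$.
3. If $c(T_j)>6Mb$ for some $j$, discard the round.
4. If $\hat\sigma(U_j;U_{-j})\ge(1-2\eta)\nu$ for all $j$, **return** $U$.
5. Take a competitor $j$ that fails this test, and let $K$ be its class. Set $L\leftarrow\{v\in P:\hat\gamma(v\mid T_j;U_{-j})\le\eta\nu c(v)/b+\xi\}$.
6. If $c(L)<c(P)/2$, discard the round.
7. *Commit:* set $S\leftarrow U$, add $T_j$ to $S_i$ for all $i\in K$, and set $P\leftarrow P\setminus L$.
8. If $P=\emptyset$, rotate $K$, and set $b\leftarrow4b$ and $P\leftarrow\{v:c(v)\le b\}$.

---

A discarded round leaves $S$, the budgets and the pools unchanged, and the algorithm returns to line 2.

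## V. Theoretical Studies

### A. Progress of One Round

The main lemma says that a random purchase either reaches the threshold or devalues half of the pool. Given a rival list $\mathcal R$, call $v\in P$ *light for $A$* if $\gamma(v\mid A;\mathcal R)\le\eta\nu c(v)/b$, and *heavy for $A$* otherwise.

**Lemma 3** *Fix $\mathcal R$ and let $T=\mathrm{Draw}(P,b)$. With probability at least $1-1/(4k)$, we have $c(T)\le6Mb$ and at least one of the following holds:*

*(i) $\sigma(T;\mathcal R)\ge\nu$;*

*(ii) the nodes of $P$ that are light for $T$ have total price at least $c(P)/2$.*

**Proof** If $c(P)\le Mb$, then $T=P$ and every node of $P$ is light. Otherwise let $v_1,\dots,v_{2r}$ be the draws and put $A_t=\{v_1,\dots,v_t\}$. The mean price $\bar c=c(P)/|P|$ satisfies $Mb\le r\bar c\le(M+1)b$.

*Cost.* The variables $c(v_t)/b$ are independent and lie in $[0,1]$, and their sum has mean at most $3M$. By the Chernoff bound,
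$$\Pr\{c(T)>6Mb\}\le(e/4)^{3M}\le e^{-M}.\tag{2}$$

*If (ii) fails, many draws are heavy.* For $r<t\le2r$ let
$$X_t=\frac{c(v_t)}b\,\big[v_t\text{ is heavy for }A_{t-1}\big],\qquad p_t=\mathbb E(X_t\mid v_1,\dots,v_{t-1}).$$
A node that is heavy for $T$ is heavy for every $A_{t-1}$. So if (ii) fails, every $p_t$ is at least $\bar c/(2b)$, and $\sum_t p_t\ge M/2$.

Since $X_t\in[0,1]$, we have $\mathbb E(e^{-X_t}\mid v_1,\dots,v_{t-1})\le e^{-(1-1/e)p_t}$. Hence $\exp\sum_t\big((1-1/e)p_t-X_t\big)$ has expectation at most 1. Markov's inequality gives
$$\Pr\Big\{\text{(ii) fails and }\sum_tX_t\le M/4\Big\}\le e^{-M((1-1/e)/2-1/4)}\le e^{-M/16}.\tag{3}$$

*Many heavy draws imply large influence.* Put
$$\Gamma=\sum_{r<t\le2r}\gamma(v_t\mid A_{t-1};\mathcal R),$$
so that $\Gamma\ge\eta\nu\sum_tX_t$. Let $Q_{g,u}$ count the indices $t\in(r,2r]$ with $d_g(v_t,u)<d_g(A_{t-1},u)$. By (P1),
$$\frac{\Gamma}{\sigma(T;\mathcal R)}\le\sum_{g,u}\frac{\Pr(g)\,\phi_{g,u}(T;\mathcal R)}{\sigma(T;\mathcal R)}\,Q_{g,u}.\tag{4}$$

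Generate the sequence by making $2r$ labelled draws and then ordering them uniformly at random, and condition on the labelled draws. The weights in (4) are then fixed and sum to 1. Break ties in distance by label. Then $Q_{g,u}$ is at most the number of running minima of a uniform permutation at positions $r+1,\dots,2r$. The events that position $t$ is a running minimum are independent and have probabilities $1/t$ [18]. Therefore
$$\mathbb E\,2^{Q_{g,u}}\le\prod_{t=r+1}^{2r}\Big(1+\frac1t\Big)<2 .$$
Jensen's inequality and (4) give $\mathbb E\,2^{\Gamma/\sigma(T;\mathcal R)}\le2$. If (i) fails and $\sum_tX_t>M/4$, then $\Gamma/\sigma(T;\mathcal R)>\eta M/4$. Thus
$$\Pr\Big\{\text{(i) fails and }\sum_tX_t>M/4\Big\}\le2^{1-\eta M/4}.\tag{5}$$

By the choice of $M$, the bounds (2), (3) and (5) are at most $1/(16k)$, $1/(16k)$ and $1/(8k)$, respectively. □

### B. Equilibrium Guarantee

The next lemma shows that a budget is raised only when every member of the class provably needs more.

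**Lemma 4** *If all estimates are accurate, then at the start of each round every competitor $i$ satisfies:*

*(a) $\gamma(v\mid S_i;S_{-i})\le\eta\nu c(v)/b+2\xi$ for all $v\notin P$ with $c(v)\le b$;*

*(b) $\mathrm{OPT}_i(S)\ge b/4$.*

**Proof** Initially (a) is vacuous, and (b) holds because a feasible set is nonempty. Both statements survive the addition of seeds. It remains to check the changes to $P$ and $b$.

After line 7, every $i\in K$ holds $T_j$. For $v\in L$, Lemma 1(b) and monotonicity give
$$\gamma(v\mid S_i;S_{-i})\le\gamma(v\mid T_j;S_{-j})\le\gamma(v\mid T_j;U_{-j})\le\eta\nu c(v)/b+2\xi .$$
So (a) is preserved.

Suppose that the pool is now empty. Competitor $j$ still holds exactly $U_j$, and its rivals have only added seeds. As $j$ failed the test in line 4, $\sigma(S_j;S_{-j})<(1-2\eta)\nu+\xi$. By Lemma 1(a) and statement (a), every $A$ with $c(A)\le b$ satisfies
$$\sigma(A;S_{-j})<(1-2\eta)\nu+\xi+\eta\nu+2n\xi\le\nu .$$
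By Lemma 2, after the rotation $\sigma(A;S_{-i})<\nu\le\mu_i$ for every $i\in K$. Hence $\mathrm{OPT}_i(S)$ exceeds the old budget, which is a quarter of the new one. For the new pool, (a) is again vacuous. □

**Theorem 1** *Let $\epsilon\in(0,1)$ and $J=D(2+\log_2n)(2+\log_4\rho)$. Every instance has an $(\epsilon,\beta)$-equilibrium with*
$$\beta=96M(J+1)=O\big(\epsilon^{-1}D\log(2k)\log n\log\rho\big).$$
*For rational input, Algorithm 1 can be implemented to return one with probability at least $1-1/n$, in time polynomial in the input length and $1/\epsilon$.*

**Proof** First assume that all estimates are accurate.

*Number of commits.* Lemma 4(b) and (P3) give $b\le4c(V)$. So the budget of a class takes at most $2+\log_4\rho$ values. At each value the pool starts with price at most $nb$, and each commit for that class at least halves this price. Once $c(P)\le b$, Draw returns the whole pool, so $L=P$ and the next commit for the class empties it. There are thus at most $2+\log_2n$ commits per class and budget, and at most $J$ in total.

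*Cost.* Put $\kappa=24M(J+1)$. We claim that a member of a class never pays more than $\kappa b$. It suffices to show that it pays at most $\kappa b/2$ when the budget first takes the value $b$. Indeed, each later commit, as well as the final round, adds at most $12Mb$, for a total of at most $\kappa b/2$.

Initially the cost is zero. In line 8 the rotation at most doubles the largest cost in the class, while the budget is multiplied by four. The claim follows by induction. By Lemma 4(b), the returned profile satisfies
$$c_i(U_i)\le\kappa b\le4\kappa\,\mathrm{OPT}_i(S)\le4\kappa\,\mathrm{OPT}_i(U).$$

*Influence.* The test in line 4 gives
$$\sigma(U_i;U_{-i})\ge(1-3\eta)\nu\ge\frac{1-3\eta}{1+\eta}\,\mu_i\ge(1-\epsilon)\mu_i .$$

*Termination.* Call a round *good* if the conclusion of Lemma 3 holds for every $j$, with $T=T_j$ and $\mathcal R=U_{-j}$. Given the past, $T_j$ is independent of $U_{-j}$. So each round is good with conditional probability at least $3/4$.

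A good round is not discarded. It passes line 3. If $j$ fails the test in line 4, then $\sigma(T_j;U_{-j})\le\sigma(U_j;U_{-j})<\nu$, so alternative (ii) holds. All light nodes belong to $L$, so the round passes line 6. The algorithm therefore returns within $J+1$ good rounds. With exact values in place of estimates, this proves existence.

*Implementation.* Stop after $J'=\lceil2(J+1)+8\ln(2n)\rceil$ rounds. By Hoeffding's inequality, at least half of $J'$ rounds are good, except with probability $e^{-J'/8}\le1/(2n)$.

At most $J'(k+n)$ estimates are needed. Each estimated quantity is $n$ times the mean of a variable in $[0,1]$. This variable is computed from a uniform root $u$ and one reverse breadth-first search in a random live graph, as in the sampling of [2]. Taking $O\big((n/\xi)^2\log(nJ'(k+n))\big)$ fresh samples per estimate makes all estimates accurate, except with probability $1/(2n)$. Finally, $J'$ is polynomial in the input length. □

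Combining Theorem 1 with (1) gives the bounds announced in the introduction.

**Corollary 1** *Let prices be polynomially bounded. With common prices one can take $\beta=O(\epsilon^{-2}\log(2k)\log^3n)$. With arbitrary private prices one can take $\beta=O(\epsilon^{-1}k\log(2k)\log^2n)$.*

For comparison, the trivial profile in which $k\ge2$ competitors all buy $V$ has ratio $\max_j n/\lceil\mu_j\rceil$ under unit prices. The corollary is therefore of interest when some threshold is small relative to $n$, or when prices are unequal.

## VI. Lower Bounds

The following results concern existence, so they apply to algorithms of any running time. In all three, the network is acyclic, every propagation probability is 1, and prices are polynomially bounded.

**Theorem 2** *For every $q=2^\ell\ge2$ there is an instance with private prices, $k=q\ell+1$ competitors and $n=k^{O(1)}$ nodes that has no $(1/2,\beta)$-equilibrium with $\beta<q$. Here $q=\Omega(k/\log k)$.*

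The construction offers one competitor, the *entrant*, many cheap seeds called *traps*. A trap is an excellent deviation as long as the entrant does not hold it. Once it is bought, a rival is forced to respond in a way that makes it useless. The entrant can justify an expensive fallback only by buying all cheaper traps, and that costs too much.

With common prices, competitors could buy each other's nodes and escape this construction. The next theorem prevents this by giving each trap its own scale of prices and thresholds. A network of size $n$ has room for about $\log n/\log\log n$ such scales.

**Theorem 3** *For every $q=2^\ell\ge2$ there is an instance with common prices and $k\le n$ competitors that has no $(1/2,\beta)$-equilibrium with $\beta<q$, where $q=\Omega(\log n/(\log\log n)^2)$.*

Finally, the slack $\epsilon$ cannot be removed, and the ratio must grow polynomially in $1/\epsilon$.

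**Theorem 4** *For every integer $q\ge2$ there is an instance with two competitors, common prices and $n=q^{O(1)}$ nodes that has no $(\epsilon,\beta)$-equilibrium with $\epsilon\le1/(32q^4)$ and $\beta<q$.*

## VII. Conclusion

A bicriteria guarantee for minimum cost seed selection can hold for all competitors simultaneously, and seed sets achieving it can be found in polynomial time. For polynomially bounded prices, polynomially many competitors and fixed $\epsilon\le1/2$, the best worst-case ratio is polylogarithmic in $n$ under common prices. Under private prices it is linear in $k$ up to polylogarithmic factors.

Several questions remain open. For common prices and polynomially many competitors, the exponent of $\log n$ lies between 1 and 4. We do not know whether the factor $\log\rho$ is needed, or whether a fixed number of competitors admits a ratio independent of $n$. Theorem 1 compares each competitor with its own best response and does not compare total spending with a centrally planned allocation. Finally, the algorithm has not been tuned or tested experimentally, and it would be useful to bring its running time close to that of CRIEG.

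## Appendix

**Conventions.** An *$m$-star* is a center with edges to $m$ new leaves. All prices and thresholds below are positive integers. We say that a node $v$ *gives* competitor $j$ the influence $\sigma(\{v\};S_{-j})$. By (P1), the influence of a set is at most the sum of what its nodes give.

Each competitor $j$ has a designated type of *spare star*. It can meet its threshold by buying the centers of $r_j$ such stars that contain no rival seed, at total price $F_j$. A node whose price is not specified is *closed*. It has price $c_\infty=q\max_jF_j$, which exceeds every specified price. The network contains
$$kq\,c_\infty\max_j\mu_j+\max_jr_j$$
disjoint copies of each type of spare star.

Each proof assumes an equilibrium $S$ with $\beta<q$ and derives a contradiction. We repeatedly use the fact that $j$ pays less than $q$ times the price of any set that would meet its threshold.

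**Lemma 5** *At least $\max_j r_j$ spare stars of each type contain no seed, $\mathrm{OPT}_j(S)\le F_j$ for all $j$, and no closed node is a seed.*

**Proof** By (P3), $\mathrm{OPT}_j(S)\le c_\infty\mu_j$. Prices are at least 1, so there are fewer than $kq\,c_\infty\max_j\mu_j$ seeds in total. This gives the first two claims. Then $c_j(S_j)<qF_j\le c_\infty$, which gives the third. □

In Theorems 2 and 3 there are $\tau=q\ell$ traps $s_1,\dots,s_\tau$. For a price unit $\pi$, the entrant sees $q$ traps at each of the prices $\pi,2\pi,\dots,2^{\ell-1}\pi$. One center of its spare stars costs $q\pi$ and meets its threshold.

**Lemma 6** *It is impossible that the entrant holds a center of one of its spare stars while every trap that it does not hold would alone meet its threshold.*

**Proof** Let $i$ be the least exponent such that some trap of price $2^i\pi$ is not held, with $i=\ell$ if all traps are held. The entrant's best response costs at most $2^i\pi$. It pays at least $q\pi+q(2^i-1)\pi=q2^i\pi$, contradicting $\beta<q$. □

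**Proof of Theorem 2** Let $\pi=1$ and $m=2\tau+2$, and give every competitor threshold $m$. For each $t\le\tau$ create a path $z_t\to s_t\to h_t$, where $h_t$ is the center of an $m$-star. Also create a competitor called incumbent $t$. For this incumbent, $z_t$ costs 1, $h_t$ costs $q$, and the center of a spare $m$-star costs $q^2$. Only the traps and the spare centers are open to the entrant. The instance has size polynomial in $q$.

The node $h_t$ meets the threshold of incumbent $t$. So this incumbent pays less than $q^2$ and holds a subset of $\{z_t,h_t\}$.

If the entrant does not hold $s_t$, then $z_t$ meets the incumbent's threshold. The incumbent then pays less than $q$ and does not hold $h_t$. Hence $s_t$ would meet the entrant's threshold.

If the entrant holds $s_t$, then $z_t$ gives the incumbent only 1, so the incumbent must hold $h_t$. The trap then gives the entrant only 1.

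Altogether the traps give the entrant at most $\tau<m/2$, so it holds a spare center. This contradicts Lemma 6. □

**Proof of Theorem 3** *Construction.* Put
$$\lambda=512q^2,\qquad Y=\lambda^{12\tau+9},\qquad\pi=\lambda^{4\tau+4}.$$
The entrant has threshold $Y$, and its spare stars are $Y$-stars. For $t=1,\dots,\tau$ put $a_t=\lambda^{12t}$ and $w_t=\lambda^2a_t$. The competitors of *level $t$* are

- $x_t=Y/(2\lambda a_t)$ *scouts* with threshold $a_t$, and
- $y_t=8Y/w_t$ *sellers* with threshold $w_t$.

Note that $2y_t\le x_t$. *Gadget $t$* consists of

- a node $z_t$ of price $\lambda^{4t}$, with an edge to a closed relay node, which has edges to a set $Z_t$ of $Y/\lambda$ leaves;
- a $16Y$-star whose center $h_t$ has price $\lambda^{4t+1}$;
- $2Y/w_t$ many $w_t$-stars, called *pieces*, whose centers have price $\lambda^{4t+2}$;
- the spare stars of level $t$, which are $w_t$-stars with centers of price $\lambda^{4t+3}$.

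The trap $s_t$ has edges to $Z_t$ and to all piece centers of gadget $t$. All prices are common.

We have $k\le Y\le n=\lambda^{O(\tau)}$, and prices are polynomial in $Y$. Thus $\log n=O(q\log^2q)$, which gives the stated bound on $q$.

*Who can buy what.* By Lemma 5, a competitor of level $t$ pays less than $\lambda^{4t+4}$. It holds only nodes of gadgets $1,\dots,t$, and no trap. The entrant pays less than $q^2\pi\le\lambda^{4\tau+5}$.

Call the entrant and all competitors of level above $t$ *higher*. Level $t'$ has at most $Y/a_{t'}$ competitors, so at most $1+2Y/a_{t+1}\le y_t$ competitors are higher. Together they pay at most
$$\lambda^{4\tau+5}+\sum_{t'>t}Y\lambda^{4-8t'}\le3Y\lambda^{-8t-4}.$$
They therefore hold at most $3Y\lambda^{-12t-6}\le Y/w_t$ piece centers of gadget $t$.

*Claim.* For every $t$:

(a) If the entrant does not hold $s_t$, then all scouts of level $t$ hold $z_t$, all sellers of level $t$ hold $h_t$, and no competitor of level $t$ holds a piece center of gadget $t$.

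(b) If the entrant holds $s_t$, then all scouts of level $t$ hold $h_t$, and every piece center of gadget $t$ is a seed of some competitor.

The claim for $t$ has the following consequence. In both cases $h_t$ has at least $y_t$ owners, so it gives any competitor at most $1+2w_t$. The node $z_t$ gives a competitor other than the entrant at most $2+2a_t$. Hence every open node of gadget $t$ gives at most $3w_t$, that is,
$$\text{at most }3\lambda^{8t+2}\text{ per unit of price.}\tag{6}$$
For the entrant, (6) holds if the leaves in $Z_t$ are not counted.

We prove the claim by induction on $t$. By (6), the earlier gadgets give a competitor of level $t$ at most
$$\lambda^{4t+4}\cdot3\lambda^{8t-6}\le a_t/8 .$$
At most $x_t+2y_t\le2x_t$ competitors can hold nodes of gadget $t$. So $h_t$ gives a scout at least $16Y/(2x_t)\ge a_t$. Consequently no scout holds a piece center or a spare center of gadget $t$.

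Suppose that $s_t$ is not held. Then $z_t$ gives a scout at least $(Y/\lambda)/(2x_t)=a_t$. So a scout pays less than the price of $h_t$, and it must hold $z_t$ to reach $a_t/2$. Only sellers and higher competitors can then hold $h_t$, so $h_t$ gives a seller at least $16Y/(2y_t)=w_t$. Hence no seller holds a piece center or a spare center of gadget $t$. The node $z_t$ and the earlier gadgets give a seller less than $w_t/2$, so it holds $h_t$. This proves (a).

Suppose that $s_t$ is held. It reaches $Z_t$ before $z_t$ does, so $z_t$ gives a competitor of level $t$ at most 2. All scouts must therefore hold $h_t$. Consequently $h_t$ gives a seller at most $1+16Y/x_t=1+32w_t/\lambda$.

Assume that some piece center of gadget $t$ is not a seed. It would meet the threshold of any seller. So each seller holds no spare center and fewer than $q$ piece centers of gadget $t$. Apart from the leaves of these pieces, its influence is at most
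$$a_t/8+2+(1+32w_t/\lambda)+q\le w_t/8 .$$
Each seller thus needs at least $3w_t/8$ from those leaves, and together the sellers need $3Y$. But there are only $2Y$ such leaves, and the shares in each sum to at most 1. This contradiction proves (b).

*The entrant.* If $s_t$ is not held, then by (a) at least $Y/w_t$ pieces of gadget $t$ contain no rival seed. So $s_t$ would meet the entrant's threshold.

If $s_t$ is held, then by (b) the entrant wins nothing in a piece of gadget $t$ unless it holds the center of that piece. Without a spare $Y$-star, by (6), the entrant's influence is therefore at most
$$\tau(1+Y/\lambda)+\lambda^{4\tau+5}\cdot3\lambda^{8\tau+2}=\tau(1+Y/\lambda)+3Y/\lambda^2<Y/2 .$$
The first term accounts for the traps and all sets $Z_t$, and the last inequality uses $\tau\le\lambda/512$. So the entrant holds the center of a spare $Y$-star, contradicting Lemma 6. □

**Proof of Theorem 4** Let $N=4q^4$ and $m=20N$. Take a root $o$ and $N$ paths $o\to s_t\to h_t$, where each $h_t$ is the center of an $m$-star. Each $s_t$ costs 1. The root and each $h_t$ cost $2q$. The spare stars are $m$-stars with centers of price $2q^3$. The thresholds are $\mu_1=m/2$ and $\mu_2=Nm$. The instance has size polynomial in $q$.

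Any $h_t$ gives competitor 1 at least $m/2$, so it pays less than $2q^2$. It holds no spare center, fewer than $q$ nodes $h_t$, and fewer than $2q^2$ nodes $s_t$.

Competitor 2 can therefore meet its threshold as follows. It buys every $s_t$. It buys $h_t$ wherever competitor 1 holds $s_t$. It buys the center of an untouched spare star for each $h_t$ held by competitor 1. The price is less than $N+4q^3+2q^4\le2N$. So competitor 2 pays less than $2qN$, and there is an $h_t$ that it does not hold.

The corresponding $s_t$ gives competitor 1 at least $m/2$. So competitor 1 pays less than $q$, and its seeds are fewer than $q$ nodes $s_t$. Competitor 2 can then meet its threshold with the root and the nodes $h_t$ below those seeds, at price at most $2q^2$. It pays less than $2q^3$ and holds no spare center.

Both competitors thus draw all their influence from the tree rooted at $o$. Each leaf contributes at most 1 in total, and each of the other $2N+1$ nodes contributes at most 2. Their total influence is at most $Nm+4N+2$. Since $\epsilon\le1/(8N)$, they need at least
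$$(1-\epsilon)(N+\tfrac12)m\ge Nm+m/4=Nm+5N,$$
which is a contradiction. □

## References

[1] Y. Zhu, D. Li, and Z. Zhang, "Minimum cost seed set for competitive social influence," in *Proc. IEEE INFOCOM*, 2016.

[2] W. Hong, C. Qian, and K. Tang, "Efficient minimum cost seed selection with theoretical guarantees for competitive influence maximization," *IEEE Transactions on Cybernetics*, vol. 51, no. 12, 2021.

[3] A. Goyal, F. Bonchi, L. V. S. Lakshmanan, and S. Venkatasubramanian, "Approximation analysis of influence spread in social networks," arXiv:1008.2005, 2010.

[4] K. Han, Y. He, X. Xiao, S. Tang, J. Xu, and L. Huang, "Cost-effective seed selection in online social networks," arXiv:1711.10665, 2017.

[5] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier, "Maximizing social influence in nearly optimal time," in *Proc. SODA*, 2014.

[6] Y. Lin and J. C. S. Lui, "Algorithmic design for competitive influence maximization problems," arXiv:1410.8664, 2014.

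[7] S. Seddighin, "Maximizing social influence in almost linear time," arXiv:2609.36236, 2026.

[8] Z. Zhang, "Budget-independent influence maximization in nearly linear time," arXiv:2609.23604, 2026.

[9] S. Bharathi, D. Kempe, and M. Salek, "Competitive influence maximization in social networks," in *Proc. WINE*, 2007.

[10] N. Alon, M. Feldman, A. D. Procaccia, and M. Tennenholtz, "A note on competitive diffusion through social networks," *Information Processing Letters*, vol. 110, 2010.

[11] C. Dürr and N. K. Thang, "Nash equilibria in Voronoi games on graphs," in *Proc. ESA*, 2007.

[12] S. R. Etesami and T. Başar, "Complexity of equilibrium in diffusion games on social networks," arXiv:1403.3881, 2014.

[13] R. Frongillo, M. Hsu, M. Monroe, and A. Thilagar, "Equilibria in large position-optimization games," arXiv:2602.15225, 2026.

[14] "Competing for communities: Strategic seeding of rival contagions on block-structured random networks," arXiv:2612.49570, 2026.

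[15] J. Cardinal and M. Hoefer, "Non-cooperative facility location and covering games," *Theoretical Computer Science*, vol. 411, pp. 1855–1876, 2010.

[16] Z. Jiang, K. Munagala, and K. Wang, "Approximately stable committee selection," in *Proc. STOC*, 2020.

[17] R. Kumar, B. Moseley, S. Vassilvitskii, and A. Vattani, "Fast greedy algorithms in MapReduce and streaming," in *Proc. SPAA*, 2013.

[18] A. Rényi, "Théorie des éléments saillants d'une suite d'observations," in *Colloquium on Combinatorial Methods in Probability Theory*, Aarhus, 1962.

[19] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *Journal of Computer and System Sciences*, vol. 55, no. 3, 1997.
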